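\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Performance Guarantees for Submodular Timeline Summarization
under Finite-State Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timeline summarization (TLS) calls for constraints that relate the choices made
on different dates. We determine the best possible performance guarantee for
monotone submodular objectives under finite-state temporal constraints with
length budgets given in unary. Let $\alpha_0=1$ and
$\alpha_D=1-e^{-\alpha_{D-1}}$. Suppose that a timeline has $h$ nested levels,
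such as months, days and sentences, and that each unit at level $i$ has $w_i$
states and its own budget. For fixed $h$ and $w_i$, the optimal guarantee in
randomized polynomial time is $\alpha_{w_1+\dots+w_h}$, up to an arbitrarily
small $\eps$. For a single budget, we also classify every class of acyclic
constraint graphs that is closed under topological minors. Its optimal guarantee
is $\alpha_D$, where $D$ measures how deeply optional sections can be nested,
and no constant is possible if $D$ is infinite. These limits hold
unconditionally for value oracles, and for explicit set coverage objectives
unless $\mathrm{NP}=\mathrm{RP}$. The running times have large exponents, which
depend on the fixed parameters and on $\eps$.
\end{abstract}

\section{Introduction}

A timeline tells a long story through a few dates and a few sentences for each
of them. Whether it reads well depends on its shape. No day should dominate,
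long silences should be avoided, and the story should not keep jumping between
topics (see Table~\ref{tab:examples}). In \emph{timeline summarization} (TLS),
such requirements become constraints of an optimization problem.

In \emph{multi-document summarization} (MDS), the corresponding problem is well
understood. A monotone submodular objective \citep{lin11} can be maximized under
a length limit with guarantee $1-1/e$ \citep{svi04}, and this is optimal
\citep{nw78,feige98}. \citet{mm18} asked whether such models can be made
temporal without giving up their guarantees. For timelines with at most $\ell$
dates and $k$ sentences per date, they proved that the greedy algorithm achieves
$1/(k+1)$.

Their result concerns one constraint and one algorithm. Its proof needs feasible
timelines to remain feasible when sentences are removed, which fails already for
a rule against long silences. General temporal rules can be written as path
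constraints in an acyclic graph, but the best general guarantee for paths decays
logarithmically with the size of the instance \citep{cp05,bn26}.

\begin{table}[t]\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Constraint} & \textbf{States per level} & \textbf{Guarantee}\\
\midrule
A limit on the total number of words (MDS) & $(1)$ & $\alpha_1\approx0.632$\\
$\ell$ dates, $k$ sentences per date, $k$ fixed & $(1)$ & $\alpha_1\approx0.632$\\
The same with $k$ part of the input & $(1,1)$ & $\alpha_2\approx0.469$\\
\quad and never $p$ days in a row without a selected date & $(p,1)$ & $\alpha_{p+1}$\\
$\ell'$ months, $\ell$ dates per month, $k$ sentences per date & $(1,1,1)$ & $\alpha_3\approx0.374$\\
One sentence per day, $\ell$ switches among $w$ topics & $(w)$ & $\alpha_w$\\
\bottomrule
\end{tabular}
\caption{\label{tab:examples}Guarantees given by Theorem~\ref{thm:width}, up to
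$\eps$, for fixed $p$ and $w$. All counts are upper limits. Each value is
optimal for the family of all constraints with these numbers of states. An
individual rule may allow more.}
\end{table}

We therefore ask: \emph{Which temporal constraints admit a constant performance
guarantee, and what is the best constant?} For monotone submodular objectives
and lengths given in unary, our answers all come from one sequence,
\[
 \alpha_0=1,\qquad \alpha_D=1-e^{-\alpha_{D-1}},\qquad \alpha_\infty=0 .
\]
Our contributions are as follows.
\begin{compactitem}
\item For a fixed number of nested levels with fixed numbers $w_1,\dots,w_h$ of
states, we show that the optimal guarantee is $\alpha_{w_1+\dots+w_h}$
(Section~\ref{sec:width}). It does not depend on the number of dates or on the
budgets.
\item For a single budget, we determine the optimal guarantee for every class of
acyclic constraint graphs closed under topological minors
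(Section~\ref{sec:classes}). On such classes, the only obstacle to a constant
guarantee is date selection nested to unbounded depth.
\item We show that it matters that budgets apply to periods fixed in advance. If
the timeline chooses the periods, two states suffice to exclude every constant
guarantee (Section~\ref{sec:episodes}).
\end{compactitem}
Section~\ref{sec:inference} explains the method. The supplementary material at
the end contains all proofs.

\section{Timeline Summarization with Temporal Constraints}

\subsection{Task Definition and Notation}

Let $U$ be a set of sentences. The objective $f\colon2^U\to\mathbb{R}_{\ge0}$ is
given by a value oracle and satisfies $f(\emptyset)=0$. It is monotone and
submodular: the gain $f(S\cup\{u\})-f(S)$ is non-negative and does not increase
as $S$ grows. The task is to maximize $f$ over the feasible timelines of a
constraint of the following form.

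\begin{defn}
A \emph{one-level constraint} consists of a directed acyclic graph $G$, possibly
with parallel edges, vertices $s$ and $t$, non-negative integer edge lengths
$c$, an integer budget $B$, and a possibly empty set of sentences on each edge.
A \emph{feasible timeline} is the set of sentences collected by an $s$--$t$ path
of length at most $B$.

In an \emph{$h$-level constraint}, an edge may instead carry a \emph{call} to an
$(h-1)$-level constraint with its own graph, lengths and budget. A path that
uses the edge collects a feasible timeline of its choice from the called
constraint. The outermost graph is at level $1$.
\end{defn}

Every call is written out in the input. Lengths and budgets are written in
unary, as befits counts of words, sentences or dates. We assume that every
constraint has a feasible timeline, which shortest path computations can check.

A graph is \emph{layered} if its vertices are partitioned into
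$V_0=\{s\},V_1,\dots,V_T=\{t\}$ and every edge leads from one layer to the next.
The $T$ gaps between consecutive layers are its \emph{slots}. Its \emph{width}
is $\max_a|V_a|$. A layered graph of width $w$ is thus a nondeterministic
automaton with $w$ states whose transitions may change over time.

An algorithm has \emph{guarantee} $\alpha$ if it always returns a feasible
timeline and the expected value of this timeline is at least $\alpha$ times the
optimum.

\begin{defn}\label{def:threshold}
A family of constraints has \emph{threshold} $\alpha$ if for every $\eps>0$:
\begin{compactenum}[(i)]
\item some randomized polynomial-time algorithm has guarantee $\alpha-\eps$;
\item no randomized algorithm that evaluates $f$ polynomially often has
guarantee $\alpha+\eps$;
\item unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm
has guarantee $\alpha+\eps$ for \emph{set coverage} objectives, where each
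sentence lists its concepts and $f$ counts the concepts covered.
\end{compactenum}
\end{defn}

\subsection{Relation to MDS}

The length limit of MDS has width one. Each sentence gets a slot with two
parallel edges, one that takes the sentence and one that skips it. The
constraint of \citet{mm18} nests this construction twice. The outer graph has
one slot per date and budget $\ell$, and taking a date calls an MDS constraint
with budget $k$. If $k$ is fixed, one level suffices, since all daily summaries
can be listed as parallel edges.

In these cases the choices in different slots interact only through the budget
and the objective. With two or more states, a choice also restricts the choices
that can follow it, for arbitrarily long. Handling such dependencies is the main
work of this paper.

\section{Performance Guarantees}

\subsection{Finite-State Constraints}\label{sec:width}

\begin{thm}\label{thm:width}
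Fix $h\ge1$ and $w_1,\dots,w_h\ge1$. The $h$-level constraints whose graphs at
level $i$ are layered and have width at most $w_i$ have threshold
$\alpha_{w_1+\dots+w_h}$.
\end{thm}

Each additional state, at whichever level, costs exactly one application of
$x\mapsto1-e^{-x}$. Since $1/\alpha_D-1/\alpha_{D-1}\to1/2$, the threshold
behaves like $2/(w_1+\dots+w_h)$. A single automaton can also run across the
boundaries of budgeted periods.

\begin{cor}\label{cor:periods}
Fix $w$, $h$ and $\eps>0$. Consider a one-level constraint of width $w$ with
further budgets on the length spent in given intervals of slots. Suppose that
any two intervals are nested or disjoint, and that every slot lies in at most
$h$ of them, counting the whole timeline. Then guarantee $\alpha_{wh}-\eps$ is
achievable in randomized polynomial time.
\end{cor}

\subsection{Classes of Constraint Graphs}\label{sec:classes}

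Wide graphs can still be easy. The deciding property is how deeply optional
sections are nested.

\begin{defn}
Let $N_{0,m}$ be a single edge. For $D\ge1$, a \emph{$(D,m)$-bypass} is a copy
of $N_{D-1,m}$ with an extra edge from its source to its sink. The graph
$N_{D,m}$ consists of $m$ such bypasses in series, with a \emph{connector} edge
before the first, between consecutive ones, and after the last.
\end{defn}

A path through $N_{1,m}$ takes or skips each of $m$ sentences. A path through
$N_{2,m}$ takes or skips each of $m$ dates, and chooses sentences on the dates
it takes.

\begin{defn}
A graph $G$ \emph{contains} $H$ if some subgraph of $G$ is a subdivision of $H$,
that is, arises from $H$ by replacing edges with directed paths. A class of
acyclic graphs is \emph{closed} (under topological minors) if every graph
contained in a member is a member. Its \emph{depth} is the supremum of all $D$
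such that it includes $N_{D,m}$ for every $m$.
\end{defn}

\begin{thm}\label{thm:classes}
Let $\mathcal{G}$ be a closed class of depth $D\in\{0,1,\dots,\infty\}$. The
one-level constraints whose graph lies in $\mathcal{G}$ have threshold
$\alpha_D$.
\end{thm}

A closed class therefore admits a constant guarantee exactly when it omits some
$N_{D,m}$. It retains the MDS guarantee, up to $\eps$, exactly when it omits
some $N_{2,m}$. No closed class has a threshold strictly between two consecutive
terms of the sequence. In particular, none has threshold $1/2$.

\subsection{Periods Chosen by the Timeline}\label{sec:episodes}

Days and months are fixed by the calendar. One might instead let the timeline
divide itself into episodes. In an \emph{episode constraint}, some vertices of a
one-level graph are marked. The marked vertices that a path visits cut it into
sections, and the budget applies to each section separately.

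\begin{thm}\label{thm:episodes}
Episode constraints of width two admit no positive constant guarantee, in the
sense of (ii) and (iii) of Definition~\ref{def:threshold}.
\end{thm}

\section{Inference}\label{sec:inference}

A guarantee of $1-e^{-\alpha}$ is to be expected when a timeline consists of
many independent blocks, each of which can be optimized with guarantee $\alpha$
\citep{gs07,ccpv11}. Our constraints come with no such blocks. Passing from one
path to another may be impossible, or may exhaust the budget. Where the timeline
should be cut depends on the unknown optimum.

\paragraph{Light Paths and Gates.}
We compare a stretch of a path with the shortest paths that span the same
period. If the stretch avoids one of them, it lies in a subgraph of smaller
depth. There are only polynomially many such subgraphs, and we optimize in each
recursively. If two consecutive stretches meet all of the respective shortest
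paths, then \emph{every} path can be led through one common vertex, a gate. The
extra length is at most the length of the two stretches. The optimum can thus be
cut, at cheap gates, into blocks that the recursion can handle.

\paragraph{Pooling and Rounding.}
A dynamic program chooses blocks together with their gates. We run it repeatedly
against the current marginal values and keep a random sample of the blocks.
Blocks from different rounds overlap arbitrarily. However, a gate works for all
paths, so we can cut every block at the gates of the others and then round
independently between gates.

\paragraph{Optimality.}
For the matching limits, we compose a hard coverage instance with itself along a
tree. The edge lengths are read off from the tangents of $1-e^{-x}$ at
$\alpha_0,\alpha_1,\dots$. With these lengths, nothing is gained by moving
budget between generations of the tree.

\section{Related Work}

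Our starting point is the framework of \citet{mm18}, which builds on
\citet{lin11}. \citet{althoff15} use a similar analysis to obtain guarantee
$1/3$ under a layout constraint for timelines. Both papers study a particular
independence system.

One-level constraints are the acyclic case of submodular orienteering.
\citet{cp05} obtain a logarithmic approximation in quasi-polynomial time. After
progress by \citet{rz26} and \citet{roh26}, \citet{bn26} achieve this in
polynomial time. \citet{imr18} ask which constraints allow efficient submodular
maximization, and give a logarithmic approximation for monadic second-order
constraints at bounded treewidth. These results apply to other or larger
families than ours, and their factors grow with the input. They do not identify
the classes of graphs that have a constant guarantee, or the constants.

Several of our tools are known. The bound $1-e^{-\alpha}$ for approximate greedy
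steps appears in \citet{gs07} and \citet{ccpv11}, and \citet{cell18} use such
steps for a two-stage problem with opening costs. Our pooling step is a sampled
form of the continuous greedy algorithm \citep{ccpv11}. Guessing large items
before rounding follows \citet{kst09}, and the shifting argument is due to
\citet{baker94}. Cutting a run into pieces that are simpler or interchangeable
is in the spirit of factorization forests \citep{simon90}. Our limits combine
the coverage gap of \citet{feige98}, as extended by \citet{efs24}, with hidden
optima \citep{nw78,vondrak13} and recursive composition on trees \citep{hk03}.
The new ingredients are the alternative between light paths and gates, and the
rounding of overlapping blocks that it permits.

\section{Conclusions}

Submodular TLS keeps a constant guarantee under all finite-state rules with a
fixed number of states and nested budget levels. For unary lengths we found the
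optimal constant, and for a single budget we found it for every closed class of
constraint graphs. The algorithms enumerate heavily and are not practical. It
remains open whether the same guarantees are possible with an exponent that is
independent of the number of states and of $\eps$.

\appendix
\section*{Supplementary Material}
\section{Proofs of the Guarantees}

We repeatedly use one consequence of submodularity. Split a set into ordered
parts, and let the \emph{weight} of a part be its marginal value with respect to
the earlier parts. Then the weights are non-negative and sum to the value of the
set, and the value of any union of parts is at least its weight.

To \emph{guess} an object means to try all of polynomially many possibilities
and to return the best feasible result. An arbitrary feasible timeline serves as
a fallback. We analyze only the correct guess.

\subsection{A Common Generalization}

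\begin{defn}
An $h$-level constraint has \emph{type} $(D_1,\dots,D_h;m)$ if all its graphs
are layered and no graph at level $i$ contains $N_{D_i+1,m}$. Here, and in all
statements about containment in this section, a call edge counts as two parallel
edges.
\end{defn}

\begin{prop}\label{prop:main}
Fix a type $(D_1,\dots,D_h;m)$ with $D_i\ge0$, an integer $r$ and $\eps>0$.
Given at most $r$ constraints of this type, consider the problem of choosing a
feasible timeline for each so as to maximize the value of their union. It has a
randomized polynomial-time algorithm with guarantee
$\alpha_{D_1+\dots+D_h}-\eps$.
\end{prop}

We first derive the guarantees stated in the main text.

\paragraph{Theorem~\ref{thm:width}.}
Suppose that a layered graph contains $N_{w+1,1}$. Consider the layer of the
source of the innermost bypass. The subdivided extra edge of each of the $w$
outer bypasses has an interior vertex in this layer, so the width is at least
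$w+1$. Doubling edges does not change the width. Hence the constraints of the
theorem have type $(w_1,\dots,w_h;1)$.

\paragraph{Corollary~\ref{cor:periods}.}
Replace each maximal proper interval by a single slot. For every entry vertex
$u$, exit vertex $v$ and integer $\beta$ up to the budget of the interval, add
an edge $uv$ of length $\beta$. It calls the part of the graph between $u$ and
$v$ with budget $\beta$. Treat the called graphs recursively and delete
infeasible calls. This gives an equivalent constraint of polynomial size with at
most $h$ levels of width at most $w$.

\paragraph{Theorem~\ref{thm:classes}.}
For $D=\infty$ there is nothing to show. Otherwise there is an $m$ such that no
member of $\mathcal G$ contains $N_{D+1,m}$. Delete everything that is on no
$s$--$t$ path, and subdivide edges to make the graph layered. This creates no
copy of $N_{D+1,m}$. Indeed, the degree-three vertices of a copy must be
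original vertices, and its two end connectors can be prolonged to original
vertices. So the constraint has type $(D;m)$.

\subsection{Setting Up the Induction}

We prove Proposition~\ref{prop:main} by induction on $h+D_1+\dots+D_h$, for all
$m$, $r$ and $\eps$ at once. It suffices to achieve error $O(\eps)$, with a
constant that may depend on $r$. We assume that $1/\eps$ is a large integer, and
write $D=D_1$.

A \emph{route} is a path in a level-$1$ graph together with a feasible timeline
for each of its calls. Where we specify only the path, the calls are filled
arbitrarily. We treat different occurrences of a sentence as different elements,
which preserves monotonicity and submodularity. Each element then belongs to
exactly one slot at level $1$.

We may assume that the optimum $\mathrm{OPT}$ is positive. It lies between
$f(\{u\})$ and $|U|f(\{u\})$ for some $u$. So we can guess
$\nu\in[(1-\eps)\mathrm{OPT},\mathrm{OPT}]$ and replace $f$ by
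$\min\{f/\nu,1\}$. From now on $f\le1$ and $\mathrm{OPT}=1$.

Let $G[x,y]$ be the union of all $x$--$y$ paths in $G$.

\begin{lemma}\label{lem:split}
If $G$ does not contain $N_{D+1,m}$, then from every $s$--$t$ path one can
remove at most $2m$ edges so that, for each remaining subpath from $x$ to $y$,
the graph $G[x,y]$ contains no $(D+1,m)$-bypass.
\end{lemma}
\begin{proof}
Set $x_0=s$. Let $x_{i+1}$ be the first vertex after $x_i$ on the path such that
$G[x_i,x_{i+1}]$ contains a bypass, and remove the edge by which the path enters
it. Suppose that this happens $2m+1$ times. Take a bypass from the 2nd, 4th,
\dots, $2m$-th of these graphs. Paths through the odd-numbered graphs supply
connectors with at least one edge each. By acyclicity the result is a
subdivision of $N_{D+1,m}$, a contradiction.
\end{proof}

In each given constraint we guess these edges for the optimal path. We keep only
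these edges and the graphs $G[x,y]$ between them.

\paragraph{The Case $D=0$.}
No $G[x,y]$ has two internally disjoint paths with common ends. So each is a
single path without calls. What remains is a fixed set $S_0$ of sentences and at
most $2mr$ calls. If there are no calls, as is the case for $h=1$, we are done.
Otherwise we apply the induction hypothesis for type $(D_2,\dots,D_h;m)$ to the
objective $f(S_0\cup\cdot)-f(S_0)$.

\paragraph{The Case $D\ge1$.}
A $(D+1,m)$-bypass cannot straddle a cut vertex and does not fit into a doubled
edge. We may therefore assume that
\begin{equation}\label{eq:free}
 \text{$G$ contains no $(D+1,m)$-bypass, and every vertex is on an $s$--$t$ path.}
\end{equation}
Let $\alpha=\alpha_{D_1+\dots+D_h-1}$. Our goal is expected value
$1-e^{-\alpha}-O(\eps)$.

We present the rest of the proof for $r=1$. For larger $r$, put the graphs in
series, which preserves \eqref{eq:free}. The budget $B$ enters the analysis only
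through Lemmas~\ref{lem:epochs} and~\ref{lem:length}. Apply these to each of the
graphs separately, each with its own $B$ and $C$. This multiplies the errors by
at most $r$.

Let $\delta$ denote distance in $G$. Replace $c(uv)$ by
$c(uv)+\delta(s,u)-\delta(s,v)\ge0$, and $B$ by $B-\delta(s,t)$. The feasible
paths do not change, and from now on $c$ and $\delta$ refer to the new lengths.
There is an $s$--$t$ path $Q=q_0q_1\dots q_T$ of length zero. For all $u,v$ with
$\delta(u,v)<\infty$, fix a shortest path $Q(u,v)$, using a subpath of $Q$ if
both vertices are on $Q$.

\subsection{Light Paths and Gates}

\begin{defn}
A path from $V_a$ to $V_b$, where $a<b$, is \emph{light} if some $Q(u,v)$ with
$u\in V_a$ and $v\in V_b$ avoids all its interior vertices. A path is
\emph{$L$-light} if it is a concatenation of at most $L$ light paths.
\end{defn}

The vertices of $Q$ cut any $s$--$t$ path into \emph{excursions}, some of which
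may be single edges. Every excursion is light.

\begin{lemma}\label{lem:light}
Fix $L$. Given $a<b$, an allowance $\beta\ge0$ and a monotone submodular $g$
with $g(\emptyset)=0$, we can find in polynomial time a route from $q_a$ to
$q_b$ of length at most $\beta$. Its expected $g$-value is at least
$\alpha-\eps$ times that of any $L$-light route with these properties.
\end{lemma}
\begin{proof}
Guess the ends of the light pieces, and for each piece the path $Q(u,v)$ that
avoids it. Let $H$ be the union of all paths from $q_a$ to $q_b$ that are
consistent with the guess. We claim that $H$ does not contain $N_{D,m'}$, where
$m'=L(m+3)$.

Suppose that it does. The $m'$ outermost bypasses of the copy occupy disjoint
ranges of layers. At most $L-1$ of these ranges include a layer at which a piece
ends or begins. So $m+2$ consecutive bypasses lie strictly inside the range of
one piece. The middle $m$ of them, with their connectors, contain a subdivision
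$N$ of $N_{D,m}$. It is disjoint from the path $Q(u,v)$ of that piece.

Extend $Q(u,v)$ to an $s$--$t$ path $P$. The extension uses only layers outside
the piece, so $P$ is disjoint from $N$. Walk backward from the source of $N$,
and forward from its sink, until $P$ is first reached. These walks prolong the
end connectors of $N$. Together with the section of $P$ between their ends, we
obtain a $(D+1,m)$-bypass. This contradicts \eqref{eq:free}.

Thus $H$, with its calls and budget $\beta$, has type $(D-1,D_2,\dots,D_h;m')$,
and the induction hypothesis applies. The subpath of $Q$ serves as a fallback.
\end{proof}

\begin{defn}
A \emph{window} is an interval $[a,b]$ of layers with $b\ge a+2$. Its
\emph{toll}, which may be infinite, is
\[
 \min_{a<z<b}\ \max_{\substack{u\in V_a,\ v\in V_b\\ \delta(u,v)<\infty}}
 \bigl(\delta(u,q_z)+\delta(q_z,v)-\delta(u,v)\bigr).
\]
Its \emph{gate} is a fixed vertex $q_z$ that attains the minimum.
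\end{defn}

If the toll is finite, any $s$--$t$ path can be \emph{rerouted} through the
gate. We replace its section from $u\in V_a$ to $v\in V_b$ by $Q(u,q_z)$
followed by $Q(q_z,v)$. The length grows by at most the toll, and no slot
outside the window is affected.

\begin{lemma}\label{lem:gate}
Let $Y_1$ be a path from $V_a$ to $q_z$ and $Y_2$ a path from $q_z$ to $V_b$,
where $a<z<b$. If neither is light, the toll of $[a,b]$ is at most
$c(Y_1)+c(Y_2)$.
\end{lemma}
\begin{proof}
Let $u\in V_a$ and $v\in V_b$ with $\delta(u,v)<\infty$. Let $y\in V_z$ lie on a
shortest $u$--$v$ path. Since $Y_1$ is not light, it meets $Q(u,y)$. Following
$Q(u,y)$ to a common vertex and then $Y_1$ gives
$\delta(u,q_z)\le\delta(u,y)+c(Y_1)$. Likewise
$\delta(q_z,v)\le c(Y_2)+\delta(y,v)$. Add the two inequalities.
\end{proof}

\subsection{Epochs and Plans}

We first set aside part of the budget for rounding.

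\begin{lemma}\label{lem:epochs}
There are an integer $C\le B$, a division of $[0,T]$ into $O(\eps^{-3})$
intervals called \emph{epochs}, each labeled \emph{rigid} or \emph{flexible},
and an $s$--$t$ route $O$ with the following properties. The route has value at
least $1-2\eps$, is on $Q$ at every epoch boundary, and is light in every rigid
epoch. Its lengths $B_j$ in the epochs satisfy
\begin{equation}\label{eq:epochs}
 \sum_jB_j\le B-\eps C,\qquad \sum_{j\text{ flexible}}B_j\le C,\qquad
 B_j\le\eps^3C\ \text{ for flexible } j .
\end{equation}
\end{lemma}
\begin{proof}
Weight the excursions of an optimal route in temporal order. Fewer than $1/\eps$
have weight above $\eps$. Make each of these a rigid epoch, and let $C$ be the
total length of the others.

Go through the others that have positive length, in increasing order of weight
per length. Replace them by sections of $Q$ until at least $\eps C$ has been
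saved. Those replaced before the last one have total length below $\eps C$, and
hence total weight at most $\eps$. The last one also has weight at most $\eps$.
Let $O$ be the resulting route.

At most $\eps^{-3}$ of its remaining excursions are longer than $\eps^3C$. Make
these rigid epochs too. Group the rest from left to right into maximal runs of
length at most $\eps^3C$, which are the flexible epochs. Two adjacent flexible
epochs have total length above $\eps^3C$, so there are $O(\eps^{-3})$ epochs.
\end{proof}

We guess $C$, the epochs, their labels and the numbers $B_j$. Set
\[
 M=\eps^{-3},\qquad K=\eps^{-4},\qquad J=4K\eps^{-5},\qquad L=8J+3 .
\]

\begin{defn}
A \emph{margin} is a sequence of $K$ windows, each of which begins where the
previous one ends. A \emph{block} is an interval $[a,b]$ within an epoch,
$a<b$, with a margin at each end that is not an end of the epoch. The margins
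lie inside $[a,b]$ and share no slot. The slots of the block outside its margins
form its \emph{core}. Its \emph{toll} is the sum of the tolls of its windows. A
\emph{filling} of the block is a route from $q_a$ to $q_b$.

A \emph{plan} divides each epoch $j$ into filled blocks of total length at most
$B_j$ and total toll at most $\eps^5B_j$. Each rigid epoch must be a single
block.
\end{defn}

There are polynomially many blocks, since $K$ is a constant.

\begin{lemma}\label{lem:plan}
There is a plan whose fillings are $L$-light sections of $O$, and in which the
sentences of $O$ in the cores have value at least $1-3\eps$.
\end{lemma}
\begin{proof}
Weight the slots of $O$ in temporal order. Rigid epochs need no work. In a
flexible epoch $j$, group the excursions of $O$ from left to right, closing a
group as soon as it is not light. Each group consists of a light path and one
excursion, so it is $2$-light. Pair consecutive groups into windows
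$1,\dots,n$. What is left at the end of the epoch is empty or $3$-light. By
Lemma~\ref{lem:gate}, the tolls of the windows sum to at most $B_j$.

Choose a residue $\rho$ modulo $J$ uniformly at random. Cut after window $i$
whenever $i\equiv\rho$ and $K\le i\le n-K$. Use the $K$ windows on either side
of each cut as margins. A given window lies in a margin with probability at most
$2K/J=\eps^5/2$. Consider the fraction of the total toll and the fraction of the
epoch's weight that fall into margins, reading $0/0$ as $0$. Their sum has mean
at most $\eps^5$, so for some $\rho$ both are at most $\eps^5$.

Each block has at most $J+2K\le2J$ windows, each of them $4$-light, and possibly
the leftover. So it is $L$-light. Over all epochs, the cores retain weight at
least $(1-\eps^5)(1-2\eps)\ge1-3\eps$.
\end{proof}

\subsection{Building the Pool}

We collect a \emph{pool} of filled blocks, with repetitions allowed, in
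$I=(1-\eps)MT$ rounds. The \emph{load} of a slot is the number of pooled blocks
that contain it. In a given round, a slot is \emph{active} for a block if it
lies in the core and its load at the start of the round is below $M$.

Let $A_i$ be the set of sentences that the block pooled in round $i$ collects in
its active slots. If no block is pooled, $A_i=\emptyset$. Let $R_i$ be the union
of a random subfamily of $A_1,\dots,A_i$, in which each set is present
independently with probability $1/M$. Write
$F_i=F(A_1,\dots,A_i)=\E f(R_i)$, where the expectation is over this subfamily
only. Round $i$ uses the monotone submodular function
\[
 g(S)=\E\bigl[f(R_{i-1}\cup S)-f(R_{i-1})\bigr]
\]
and has three steps.
\begin{compactenum}
\item For every block and every integer allowance up to the $B_j$ of its epoch,
compute a filling by Lemma~\ref{lem:light}. The objective, called the
\emph{score}, is the $g$-value of the sentences in active slots.
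\item Among the plans made of these fillings, find one of largest total score.
In each epoch this is a dynamic program over the layer reached, the length used
and the toll used.
\item Choose one of the $T$ slots uniformly at random. If it is the first slot
of a block of the plan, add that filled block to the pool.
\end{compactenum}
Each block of the plan is pooled with probability $1/T$. So in each round,
whatever happened before, the load of a given slot increases with probability
exactly $1/T$.

\begin{lemma}\label{lem:pool}
The rounds can be carried out in polynomial time so that
$\E F_I\ge1-e^{-\alpha}-O(\eps)$.
\end{lemma}
\begin{proof}
Let $O_i$ consist of the sentences of $O$ in slots that are active in round $i$
for the plan of Lemma~\ref{lem:plan}. The load of a fixed slot is binomial with
mean at most $(1-\eps)M$. By Chebyshev's inequality it reaches $M$ with
probability at most $M/(\eps M)^2=\eps$. Weighting the core slots gives
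$\E f(O_i)\ge1-4\eps$.

Assume first that $g$ can be evaluated exactly, and condition on the earlier
rounds. One plan available in Step~2 uses the blocks of Lemma~\ref{lem:plan},
with the lengths of $O$ as allowances. By Lemma~\ref{lem:light} and
subadditivity, its expected score is at least
\[
 (\alpha-\eps)\,g(O_i)\ \ge\ \alpha\bigl(f(O_i)-F_{i-1}\bigr)-\eps .
\]

In fact we replace the expectation in $g$ by an average over polynomially many
samples of $R_{i-1}$. The average is again monotone and submodular. By
Hoeffding's inequality and a union bound, with probability at least $1-\eps$ it
is within $\eps/T$ of $g$ on all $2^{|U|}$ sets. A plan has at most $T$ blocks,
scores are non-negative, and $g(O_i)\le1$. So the bound above holds for the true
score of the chosen plan up to $O(\eps)$.

Since $F_i-F_{i-1}=g(A_i)/M$, we obtain
\[
 \E F_i-\E F_{i-1}\ \ge\ \frac{\alpha(1-\E F_{i-1})-O(\eps)}{MT}.
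\]
Therefore $1-\E F_I\le(1-\alpha/(MT))^I+O(\eps)\le e^{-\alpha}+O(\eps)$.
\end{proof}

\subsection{Rounding the Pool}

From each margin of each pooled block, \emph{draw} one window uniformly and
independently. A slot \emph{survives} for a pooled block if it was active when
that block was pooled and it lies in no drawn window.

In each epoch, select a maximal family of drawn windows that are pairwise
disjoint as closed intervals. Cut the epoch at their gates, and call the
resulting intervals \emph{cells}. A rigid epoch is a single cell. A pooled block
is a \emph{candidate} for a cell if one of its surviving slots lies in the cell.

\begin{lemma}\label{lem:cand}
Every cell has at most $M$ candidates.
\end{lemma}
\begin{proof}
Consider two slots of an epoch that lie in no drawn window, and suppose that a
drawn window $W$ lies between them. By maximality, $W$ meets a selected window
$W'$. The interval $W\cup W'$ includes neither slot, so it also lies between
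them. Hence the gate of $W'$ puts them in different cells.

Now take the candidate of a cell that was pooled last, and one of its surviving
slots $\theta$ in the cell. Any other candidate has a surviving slot $\theta'$
in the cell. If that candidate did not contain $\theta$, one of its margins, and
hence a drawn window, would lie between $\theta$ and $\theta'$. This is
impossible. So all other candidates contain $\theta$. Since $\theta$ was active
for the last candidate, there are fewer than $M$ of them.
\end{proof}

Independently for each cell, choose at most one candidate, giving each
probability $1/M$. If none is chosen, follow $Q$ through the cell. Otherwise,
extend the chosen filling along $Q$ to an $s$--$t$ route, reroute it through the
at most two gates that bound the cell, and use its section in the cell.

Every section begins and ends on $Q$, because blocks and windows do not cross
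epoch boundaries. The sections therefore form an $s$--$t$ route. Let $S$ be its
set of sentences. In each cell, $S$ includes all sentences that the chosen
candidate has in its surviving slots.

\begin{lemma}\label{lem:value}
$\E f(S)\ge(1-2\eps)\,\E F_I$.
\end{lemma}
\begin{proof}
Let $A_i'\subseteq A_i$ consist of the sentences in surviving slots.

\emph{Loss in the windows.} Regard $F$ as a monotone submodular function of the
pairs $(i,\theta)$, where $\theta$ is an active slot of the block pooled in
round $i$. Weight these pairs in lexicographic order. The weight of $(i,\theta)$
is determined by the first $i$ rounds, so we condition on them. Fewer than $M$
earlier blocks contain $\theta$, and at most $I/T\le M$ later blocks do so in
expectation. Each of these draws a window containing $\theta$ with probability
at most $1/K$. Block $i$ itself does not, as $\theta$ is in its core. So
$\theta$ survives with probability at least $1-2M/K=1-2\eps$. This gives
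$\E F(A_1',\dots,A_I')\ge(1-2\eps)\E F_I$.

\emph{Choice in the cells.} Fix the pool and the drawn windows. Let $\phi$ be
monotone and submodular with $\phi(\emptyset)=0$. Let $X$ be the union of a
subfamily of $X_1,\dots,X_n$ sampled independently at rate $1/M$. Then
\begin{equation}\label{eq:sandwich}
 \frac1M\,\phi(X_1\cup\dots\cup X_n)\ \le\ \E\phi(X)\ \le\
 \frac1M\sum_{j=1}^n\phi(X_j),
\end{equation}
by weights on the left and subadditivity on the right. We apply this with $\phi$
the marginal value of $f$ given all other random choices.

In $F(A_1',\dots,A_I')$, each $A_i'$ is sampled as a whole. One block at a time,
sample its parts in the different cells independently instead. By the left
inequality, the expectation does not decrease. Then, one cell at a time, make
the parts in that cell mutually exclusive, keeping their probabilities. By the
right inequality, the expectation again does not decrease. The resulting random
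set is distributed as a subset of $S$.
\end{proof}

\begin{lemma}\label{lem:length}
The route has length at most $B$ with probability $1-O(\eps)$.
\end{lemma}
\begin{proof}
In a rigid epoch $j$ the length is at most $B_j$. Let $B'\le C$ be the sum of
the $B_j$ over flexible epochs. By \eqref{eq:epochs}, it suffices to bound the
length in these epochs by $B'+\eps C$. If $C=0$, all lengths and tolls involved
are zero. So let $C>0$.

\emph{The pool.} Let $\Lambda$ be $1/M$ times the total length of the pooled
fillings in flexible epochs. Each round adds at most $\eps^3C$ to $\Lambda$, and
at most $B'/(MT)$ in conditional expectation. Thus $\Lambda$ is at most $B'$
plus a martingale of mean zero and variance at most $\eps^3C^2$. By Chebyshev's
inequality, $\Lambda\le B'+\eps C/3$ except with probability $9\eps$.

The total toll $\Theta$ of the pool has mean at most $M\eps^5C=\eps^2C$. By
Markov's inequality, $2\Theta\le\eps C/3$ except with probability $6\eps$. Fix a
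pool that satisfies both bounds, and fix the drawn windows.

\emph{The cells.} Consider the sections that one block would contribute to the
cells for which it is a candidate. They are edge-disjoint parts of a single
path, namely its extended filling rerouted through all gates that bound these
cells. Their total length is at most the length of the filling plus the tolls of
these gates. By Lemma~\ref{lem:cand}, each gate is charged in this way by at
most $2M$ blocks. The expected length in flexible epochs is therefore at most
\[
 \Lambda+2\Theta\ \le\ B'+2\eps C/3\ \le\ 2C .
\]
The cells are independent, and a section in a flexible epoch $j$ has length at
most $B_j+2\eps^5B_j\le3\eps^3C$. So the variance is at most $6\eps^3C^2$. The
length exceeds its mean by $\eps C/3$ with probability at most $54\eps$.
\end{proof}

If the route is too long, we return $Q$ instead. Since $f\le1$, this costs
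$O(\eps)$ in expectation. By Lemmas~\ref{lem:pool} and~\ref{lem:value}, the
expected value is at least
$1-e^{-\alpha}-O(\eps)=\alpha_{D_1+\dots+D_h}-O(\eps)$. The recursion has
constant depth and makes polynomially many calls at each step. This proves
Proposition~\ref{prop:main}.\qed

\section{Proofs of Optimality}

\subsection{Hard Objectives on a Tree}

Fix $D\ge1$. Consider a complete tree of height $D$ in which every inner node
has $k$ \emph{groups} of $b$ children each. The leaves are the sentences. A
\emph{full selection} is a set of leaves obtained by starting at the root and
recursively descending into one child of every group.

\begin{defn}
An objective $f$ is \emph{$\eta$-flat} if for every set $S$ of leaves there are
numbers $z_v\ge0$ with the following properties. At the root, $z_v=f(S)$. At
leaves, $z_v\le1$. If the subtree of $v$ has no leaf in $S$, then $z_v=0$. At
inner nodes,
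\begin{equation}\label{eq:flat}
 z_v\le1-\exp\Bigl(-\frac1k\sum_{u\text{ child of }v}z_u\Bigr)+\eta .
\end{equation}
\end{defn}

We need the following extension of the theorem of \citet{feige98}.

\begin{thm}[{\citealp[Proposition~3.2]{efs24}}]\label{thm:gap}
Fix $x_0>1$ and $0<\eta<1/e$. Given $k$ and sets $Z_1,\dots,Z_b\subseteq\Omega$,
each of size $|\Omega|/k$, it is NP-hard to distinguish the following cases:
(1)~some $k$ of the sets cover $\Omega$; (2)~for all $x\le x_0$, any $xk$ of the
sets cover at most a fraction $1-e^{-x}+\eta$ of $\Omega$.
\end{thm}

We take $x_0=\ln(1/\eta)$, so that the bound in (2) holds for all $x$.

\begin{lemma}\label{lem:np}
For fixed $D$ and small $\eta>0$, it is NP-hard to distinguish set coverage
objectives on such trees, scaled to $[0,1]$, that have a full selection of value
$1$ from those that are $\eta$-flat.
\end{lemma}
\begin{proof}
Label the children in every group by $Z_1,\dots,Z_b$. A leaf covers the product
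of the labels on its path from the root, which is a subset of $\Omega^D$. Let
$f$ be the fraction covered. In case (1), choosing the $k$ covering sets at
every node gives a full selection of value $1$.

In case (2), fix $S$. For a node $v$ of height $j$, let $z_v$ be the fraction of
$\Omega^j$ covered by the leaves of $S$ in its subtree, using only the labels
strictly below $v$. For $y\in\Omega^{j-1}$, let $n(y)$ be the number of children
of $v$ that cover $y$. At most a fraction $1-e^{-n(y)/k}+\eta$ of
$\Omega\times\{y\}$ is covered. The average of $n(y)$ is $\sum_uz_u$, so
Jensen's inequality gives \eqref{eq:flat}.
\end{proof}

\begin{lemma}\label{lem:oracle}
Let $0<\eta<1/(2D)$ and $b=\lceil2\ln(1/\eta)/\eta\rceil$. There are monotone
submodular objectives $f^0$ and $f^1$, the second one random, such that $f^0$ is
$\eta$-flat and $f^1$ always has a full selection of value at least $1-D\eta$.
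Moreover, for every fixed $S$,
\[
 \Pr[f^1(S)\ne f^0(S)]\le(kb)^De^{-\eta^2k/2}.
\]
\end{lemma}
\begin{proof}
Let $\chi(x)=e^{-x}$ on $[0,\eta]$ and $\chi(x)=e^{-\eta}(1+\eta-x)$ on
$[\eta,1]$. This function is positive, decreasing, convex and at most $e^{-x}$.
Independently in every group, declare one uniformly random child \emph{good}. At
a leaf $v$, let $f^0_v$ and $f^1_v$ be the indicator of $v\in S$. At an inner
node, set
\[
 f^0_v=\min\{1-\eta,\ 1-e^{-x^0-y^0}\},\qquad
 f^1_v=\min\{1-\eta,\ 1-\chi(x^1)e^{-y^1}\}.
\]
Here $x^i$ and $y^i$ are the sums of $f^i_u/k$ over the good children and the
other children, respectively. Let $f^0$ and $f^1$ be the functions at the root.
The functions $f^0_v$ do not depend on which children are good, and they show
that $f^0$ is flat.

A convex decreasing function of a monotone submodular function is non-increasing
and supermodular. So is a product of two non-negative functions of this kind.
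Truncation preserves monotonicity and submodularity. By induction, all $f^i_v$
are monotone and submodular. Since $1-\chi(x)\ge x-\eta$ on $[0,1]$, the full
selection of good children loses at most $\eta$ per generation.

Now fix $S$ and an inner node $v$. The sum $x^0+y^0$ is not random. If it is at
least $\ln(1/\eta)$, both formulas give $1-\eta$ at $(x^0,y^0)$. Otherwise $x^0$
is an average of $k$ independent variables in $[0,1]$, and its mean is at most
$\ln(1/\eta)/b\le\eta/2$. By Hoeffding's inequality, $x^0\le\eta$ except with
probability $e^{-\eta^2k/2}$, and then both formulas again agree at $(x^0,y^0)$.
If they agree at every inner node, induction from the leaves gives
$f^1(S)=f^0(S)$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $D$, $\gamma$ and $\eta>0$. Suppose that for every such tree we can
construct in polynomial time a constraint of a given family in which all full
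selections are feasible, and in which all feasible timelines have value at most
$\gamma$ under every $\eta$-flat objective. Then the family admits no constant
guarantee $\gamma'>\gamma$, in the sense of (ii) and (iii) of
Definition~\ref{def:threshold}.
\end{lemma}
\begin{proof}
The hypothesis persists if we decrease $\eta$. So assume that $\eta$ is small
and that $\gamma'(1-D\eta)>\gamma$.

For (iii), use Lemma~\ref{lem:np}. In the first case, an algorithm with
guarantee $\gamma'$ exceeds $\gamma$ with constant probability. In the second
case it never does. Hence $\mathrm{NP}=\mathrm{RP}$.

For (ii), use Lemma~\ref{lem:oracle} with $k\to\infty$. Fix the coins of the
algorithm and run it on $f^0$. With probability $1-o(1)$, the objective $f^1$
agrees with $f^0$ on all queries of this run and on its output. In that event
the run on $f^1$ is identical. The expected value on $f^1$ is thus at most
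$\gamma+o(1)$, while the optimum is at least $1-D\eta$.
\end{proof}

\subsection{Proof of Optimality in Theorems~\ref{thm:width}
and~\ref{thm:classes}}

Fix $\eps>0$. Choose $\eta>0$ and positive rationals $\kappa_j,\sigma_j$ for
$1\le j\le D$ such that
\begin{equation}\label{eq:lines}
 1-e^{-x}+\eta\le\kappa_j+\sigma_jx\qquad\text{for all }x\ge0 .
\end{equation}
Set $\gamma_0=1$ and $\gamma_j=\kappa_j+\sigma_j\gamma_{j-1}$. If $\eta$ were
zero and the $j$-th line were the tangent of $1-e^{-x}$ at $\alpha_{j-1}$, we
would have $\gamma_j=\alpha_j$. By taking $\eta$ small and rational lines close
to these tangents, we ensure $\gamma_D\le\alpha_D+\eps/2$.

\paragraph{Construction.}
Let $D=w_1+\dots+w_h$. Level $1$ handles the first $w_1$ generations below the
root, level $2$ the next $w_2$, and so on. Consider a node $v$ of height $H$ at
which a level with $w$ generations starts. Its graph is $N_{w,kb}$. The
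bypasses of this graph correspond to the descendants of $v$ in these
generations. A path that reaches a bypass either skips the descendant by the
extra edge or \emph{enters} it. In the last of the $w$ generations, entering is
a single edge. This edge collects the node if it is a leaf, and calls the
constraint of the node otherwise.

Let $\pi_j=\prod_{i=j+1}^H(\sigma_i/k)$. Entering a node of height $j$ has
length $\gamma_j\pi_j$ in the last generation and $\kappa_j\pi_j$ in the others.
All remaining lengths are zero, and the budget is $\gamma_H-\kappa_H$.
Multiplying by a constant times $k^D$ makes these numbers polynomially bounded
integers.

\paragraph{Full Selections.}
A full selection that reaches $v$ enters $k^{H-j}$ of its descendants of height
$j$. Unrolling the recurrence for $\gamma_H$ through $w$ steps shows that its
length is exactly $\gamma_H-\kappa_H$. So every full selection is feasible.

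\paragraph{Flat Objectives.}
Take a feasible timeline and an $\eta$-flat objective. We show by induction from
the lowest level that $z_v\le\gamma_H$ at every node $v$ where a level starts. A
node that is not entered has $z_u=0$. An entered node of height $j$ in the last
generation has $z_u\le\gamma_j$, by induction or because it is a leaf. By
\eqref{eq:flat} and \eqref{eq:lines}, $v$ and all other entered nodes $u$ of
height $j$ satisfy
\[
 z_u\le\kappa_j+\frac{\sigma_j}{k}\sum_{u'\text{ child of }u}z_{u'} .
\]
Substituting these inequalities into one another bounds $z_v$ by $\kappa_H$ plus
the length of the path in the graph of $v$. This is at most $\gamma_H$. At the
root we get value at most $\gamma_D$, so Lemma~\ref{lem:limit} excludes the
guarantee $\alpha_D+\eps$.

\paragraph{The Families.}
The path that enters everything visits all vertices of $N_{w,kb}$. Put its
vertices in successive layers and subdivide the extra edges accordingly. The
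innermost extra edges need no subdivision, and at most $w-1$ others pass over
any layer. The width is therefore at most $w$, which proves
Theorem~\ref{thm:width}.

For Theorem~\ref{thm:classes}, take $h=1$ and do not subdivide. The graph
$N_{D,kb}$ belongs to every closed class of depth at least $D$. For infinite
depth we let $D\to\infty$. For depth zero there is nothing to prove.\qed

\subsection{Proof of Theorem~\ref{thm:episodes}}

List the $n$ leaves of the tree from left to right, keeping each group together.
Let $\mu(u)\in\{1,\dots,n\}$ be the position that leaf $u$ has after the order
of the children within every group is reversed. If $u$ precedes $u'$, then
$\mu(u)<\mu(u')$ exactly when they descend from different groups of their lowest
common ancestor.

Give each leaf $u$ two consecutive slots, in the original order. They hold two
parallel paths of two edges each. The first has length zero and collects
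nothing. The second collects $u$, has a marked middle vertex, and has edge
lengths $n-\mu(u)$ and $\mu(u)$, in this order. The width is two. Set the budget
to $n$.

The first and last sections of a path always respect the budget. The section
between consecutively collected leaves $u$ and $u'$ has length
$\mu(u)+n-\mu(u')$. A set of leaves is thus feasible exactly when $\mu$
increases along it, that is, when it uses at most one child of every group. In
particular, full selections are feasible.

Under an $\eta$-flat objective, a feasible set has at most $k$ children with
$z_u>0$ at each node. By \eqref{eq:flat} and \eqref{eq:lines}, induction gives
$z_v\le\gamma_j$ at height $j$. Lemma~\ref{lem:limit} then excludes the
guarantee $\alpha_D+\eps$. Since $D$ and $\eps$ are arbitrary and
$\alpha_D\to0$, no positive constant is possible.\qed

\end{document}
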